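# MINIMAX BAYES REGRET IN REGRESSION WITH INDEPENDENT DIFFERENCES

Claude

*Autonomous unpublished manuscript*

A regression function is observed at $n$ equally spaced points, with independent normal errors of known variance $\sigma^2$. Under the prior, its $k$th differences are independent with a common unknown distribution $G$. This may be any mixture of normal distributions whose absolute means are at most a given multiple $\kappa$ of their standard deviations. In particular, every scale mixture of normals is allowed, with no condition on scale, sparsity or tails. We construct one estimator whose total squared error risk, for every such $G$, is within $C(k,\kappa)\sigma^2(\log n)^{15}$ of the risk of the Bayes estimator that knows $G$. No estimator can guarantee an excess of smaller order than $\sigma^2(\log n)^2$. If $G$ is completely arbitrary, the smallest excess that can be guaranteed is $(n-k)\sigma^2$.

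**1. Introduction.** Let

$$Y_i=f(t_i)+\varepsilon_i,\qquad t_i=i/n,\quad i=1,\dots,n,\tag{1}$$

where the $\varepsilon_i$ are independent $N(0,\sigma^2)$ and $\sigma$ is known. The vector $\mathbf f=(f(t_1),\dots,f(t_n))^t$ is to be estimated with loss $\|\hat{\mathbf f}-\mathbf f\|^2$, the sum of the $n$ squared errors. A Bayesian can express smoothness through a prior for the $k$th differences of $\mathbf f$, but will seldom be sure of that prior.

Heckman and Woodroofe (1991) met this difficulty by assuming only that the divided differences have mean zero and a bounded expected sum of squares. They found the linear estimator with the smallest maximum Bayes risk. Such an estimator is tuned to the least favorable prior, and it can be far from Bayes for the others. Here we ask for more: an estimator that is nearly Bayes, among all estimators, for *every* prior in a large class.

Fix $1\le k<n$, and let $A$ be the $(n-k)\times n$ matrix of $k$th forward differences. For this design, $d=A\mathbf f$ is a constant multiple of the vector of divided differences. We assume that the $d_i$ are independent with common distribution $G$, and independent of the errors. Fix $\kappa\ge0$, and let $\mathcal G$ consist of the distributions of

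$$\tau(b+\xi),\tag{2}$$

where $\xi$ is standard normal and $(\tau,b)$ is independent of $\xi$, with an arbitrary distribution $Q$ on $[0,\infty)\times[-\kappa,\kappa]$.

For $\kappa=0$, the class $\mathcal G$ contains the normal distributions, which lead to discrete smoothing splines. It contains the double exponential, Student, symmetric stable and horseshoe distributions, with any scale. It also contains mixtures of these with an atom at zero, under which $\mathbf f$ is a discrete spline with random knots. For $\kappa>0$, it contains the distribution of $V(1+\xi/\kappa)$ for every random variable $V$ independent of $\xi$. Thus any distribution is allowed once it has been blurred by a fixed relative error.

Nothing is assumed about the component of $\mathbf f$ in the null space of $A$, a polynomial of degree less than $k$. Let $r(\hat{\mathbf f},G)$ be the supremum of $E\|\hat{\mathbf f}-\mathbf f\|^2$ over this component, and let $B(G)=\inf_{\hat{\mathbf f}}r(\hat{\mathbf f},G)$. The infimum is attained by the Bayes estimator that uses $G$ and a diffuse prior on the polynomial. The minimax regret is

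$$\rho_n=\inf_{\hat{\mathbf f}}\ \sup_{G\in\mathcal G}\{r(\hat{\mathbf f},G)-B(G)\}.$$

We prove that

$$c\,\sigma^2(\log n)^2\le\rho_n\le C\sigma^2(\log n)^{15},\tag{3}$$

the upper bound for all $n>k$ and the lower bound for large $n$. Throughout, $c$ and $C$ are positive constants that depend only on $k$ and $\kappa$ and may change from line to line. The estimator is a posterior mean under a Dirichlet process prior for $Q$, modified to handle extremely large differences.

For every subclass of $\mathcal G$, this one estimator therefore comes within $C\sigma^2(\log n)^{15}$ of the minimax Bayes risk of the subclass. Its risk is also asymptotic to $B(G_n)$ along every sequence in $\mathcal G$ for which $B(G_n)/\{\sigma^2(\log n)^{15}\}\to\infty$.

The difficulty is that the Bayes estimate of $f(t_i)$ is a nonlinear function of all the data, with an effective bandwidth that may be anywhere from one observation to $n$. Section 2 gives a dimension-free inequality for the distance between two Bayes estimates. Section 3 shows that two members of $\mathcal G$ which the data cannot distinguish give nearly the same estimate. The bounds (3) are proved in Section 4, and earlier work is discussed in Section 5.

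**2. Bayes estimates for a general pair of priors.** Since $\mathcal G$ is closed under changes of scale, we take $\sigma=1$ from now on. Let $P_1$ and $P_2$ be the projections onto the null space and row space of $A$, and let $A^+$ be the Moore–Penrose inverse. Then $\|A\|\le2^k$. Also $\|A^+\|\le n^k$, because $k$-fold summation is a right inverse of $A$. Put

$$Z=AY=d+A\varepsilon,\qquad \theta=A^+d,\qquad X=A^+Z=\theta+P_2\varepsilon .$$

Thus $X$ is $\theta$ plus standard normal noise in the row space. Let $p_G$ be the density of $Z$, and let $e_G(Z)=E_G(\varepsilon\mid Z)=X-E_G(\theta\mid X)$.

An estimator $Y-e(Z)$ has error $\varepsilon-e(Z)$, whatever $P_1\mathbf f$ may be. On the other hand, give $P_1\mathbf f$ an independent $N(0,sP_1)$ prior and let $s\to\infty$. This shows that, for every estimator and every distribution of $d$,

$$\sup_{P_1\mathbf f}E\|\hat{\mathbf f}-\mathbf f\|^2\ge k+E\|\theta-E(\theta\mid X)\|^2.\tag{4}$$

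Equality holds for $Y-E(\varepsilon\mid Z)$. Hence

$$B(G)=E_G\|\varepsilon-e_G\|^2,\qquad r(Y-e(Z),G)-B(G)=E_G\|e-e_G\|^2.\tag{5}$$

The following lemma holds for arbitrary priors in any dimension.

LEMMA 1. *Let $X$ be $\theta$ plus independent standard normal noise in a Euclidean space. Consider two priors for $\theta$, with marginal densities $p_0,p_1$ and posterior means $\delta_0,\delta_1$. Let $K\ge2$ be an integer and $R\ge1$. Suppose that some function $\tilde\theta$ satisfies $E_j\|\theta-\tilde\theta(X)\|^{2K}\le R^{2K}$ for $j=0,1$. Then, with an absolute constant $C$,*

$$E_0\min\{\|\delta_1-\delta_0\|^2,30R^2\}\le CK^2R^2(D+e^{-2K}),\qquad D=\frac12\int\frac{(p_1-p_0)^2}{p_1+p_0}.$$

PROOF. Let a fair sign $U$ select the prior, and let $E$ refer to this mixture, under which $X$ has density $p=(p_0+p_1)/2$. Put

$$M(x)=E(U\mid X=x)=\frac{p_1(x)-p_0(x)}{p_1(x)+p_0(x)},\qquad N_j^2=E\|\nabla^jM(X)\|^2,$$

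where arrays have the Euclidean norm. Then $N_0^2=D$. Since $\delta_j(x)=x+\nabla\log p_j(x)$, we have $\nabla M=(1-M^2)(\delta_1-\delta_0)/2$.

We first bound the high derivatives. With $\zeta=\theta-\tilde\theta(x)$,

$$M(x+y)\,E(e^{y^t\zeta}\mid X=x)=E(Ue^{y^t\zeta}\mid X=x).$$

Let $s(x)^K=E(\|\zeta\|^K\mid X=x)$. Differentiating $j\le K$ times at $y=0$ gives

$$\|\nabla^jM\|\le s^j+\sum_{i=1}^j\binom ji s^i\|\nabla^{j-i}M\|.$$

As $|M|\le1$ and $1/3+(e^{1/3}-1)<1$, induction gives $\|\nabla^jM\|\le j!\,(3s)^j$. Therefore $N_j\le(3KR)^j$ for $j\le K$.

Next we interpolate. The Hessian of $V=-\log p$ is $I-\operatorname{cov}(\theta\mid X=x)\le I$. For a smooth compactly supported vector field $F$, put $F^*=F^t\nabla V-\operatorname{div}F$. Integration by parts gives $E(F^t\nabla u)=E(uF^*)$ for smooth $u$, and

$$E(F^*)^2=E\sum_{i,j}\partial_iF_j\,\partial_jF_i+E\,F^t(\nabla^2V)F\le E\|\nabla F\|^2+E\|F\|^2 .$$

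Let $u$ be an entry of $\nabla^{j-1}M$ and take $F=\chi\nabla u$. Let the cutoff $\chi$ increase to 1, with gradient tending uniformly to zero. Summing over the entries and using the Cauchy–Schwarz inequality, we obtain

$$N_j^2\le N_{j-1}(N_{j+1}^2+N_j^2)^{1/2},\qquad 1\le j<K.$$

Thus $(N_{j+1}/N_j)^2\ge(N_j/N_{j-1})^2-1$ whenever the denominators are positive.

Put $\lambda=3eKR$. If $N_1^2>2\lambda^2N_0^2$, then all the ratios $N_j/N_{j-1}$, $j\le K$, exceed $\lambda$, so that $N_1\le N_K\lambda^{1-K}\le\lambda e^{-K}$. In either case,

$$N_1^2\le2\lambda^2(D+e^{-2K}).$$

Finally, $\|\delta_1-\delta_0\|\le3\|\nabla M\|$ where $|M|\le1/2$, while $P(|M|>1/2)\le4D$. The lemma follows because $p_0\le2p$. □

**3. Bayes estimates when the differences are independent.** On the whole sample, $R^2$ in Lemma 1 could be of order $n$. The next result is obtained by applying the lemma on short windows.

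THEOREM 1. *For all $G,G'\in\mathcal G$ and $t\ge\max(1,\log n)$,*

$$\int\min(p_G,p_{G'})\,1\{\|e_G-e_{G'}\|^2>Ct^5\}\,dz\le Ce^{-t}.$$

It suffices to prove this when $\tau$ is bounded away from zero under both priors, with constants that do not depend on the bound. Indeed, replace $\tau$ by $\max(\tau,\tau_0)$ and let $\tau_0\to0$. The densities and their gradients converge pointwise, hence so do the posterior means, and Fatou's lemma applies. We make this assumption for the rest of the section. Then $G$ has a bounded, positive, continuous density $g$.

Write $d_i=\tau_i(b_i+\xi_i)$ as in (2). Define the *bandwidth* $h\ge1$ by

$$h\,E\min(1,h^{2k-1}\tau^2)=1.$$

Call difference $i$ *large* if $\tau_i^2\ge h^{1-2k}$. Put $w_i=\min(\tau_i^2,h^{1-2k})$, and let $\bar d_i$ be $d_i1\{i\text{ is not large}\}$ minus its expectation. Then

$$Ew_i=h^{-2k},\qquad P(i\text{ is large})\le1/h,\qquad E\bar d_i^{\,2}\le Ch^{-2k}.\tag{6}$$

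Difference $i$ *lies in* an interval $I$ of sites if $\{i,\dots,i+k\}\subset I$. Let $Z_I$ collect the corresponding $Z_i$. The errors and differences belonging to disjoint intervals are independent. A function of $Y_I$ that is unchanged by adding polynomials of degree less than $k$ is a function of $Z_I$.

Let $v=S_Ia$ be the vector on $I$ whose first $k$ entries vanish and whose $k$th differences are the $a_i$. It is zero if $|I|\le k$. Repeated summation gives

$$\Delta^rv_j=\sum_{i<j}\binom{j-i-1}{k-r-1}a_i,\qquad0\le r<k,\tag{7}$$

with coefficients at most $|I|^{k-r-1}$. On a subinterval of $I$ in which no large difference lies, $\mathbf f-S_I\bar d$ has constant $k$th differences. It is therefore a polynomial of degree at most $k$ there.

LEMMA 2. *For each interval $W$ there is an estimator $\tilde{\mathbf f}$ of $\mathbf f_W$, not depending on $G$, such that $Y_W-\tilde{\mathbf f}$ is a function of $Z_W$ and the following holds. If $t\ge\max(1,\log n)$, $|W|\le C_0ht$ and $1\le K\le3t$, then*

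$$E\|\tilde{\mathbf f}-\mathbf f_W\|^{2K}\le(Ct)^{2K},$$

*where $C$ may also depend on $C_0$.*

PROOF. For a partition $\pi$ of $W$ into $|\pi|$ intervals, let $P_\pi$ project onto the piecewise polynomials of degree at most $k$. Put $\gamma=4(\log n+k+2)$. Let $\tilde{\mathbf f}=P_{\hat\pi}Y_W$, where $\hat\pi$ minimizes $\|Y_W-P_\pi Y_W\|^2+4\gamma|\pi|$, with ties broken in a fixed order. The variable $\Xi=\max_\pi(\|P_\pi\varepsilon_W\|^2-\gamma|\pi|)_+$ satisfies

$$Ee^{\Xi/4}\le1+\sum_{j\ge1}n^j2^{(k+1)j/2}e^{-\gamma j/4}\le2.$$

Let $x$ be piecewise polynomial on $\pi$, and let $\pi^*$ be the common refinement of $\pi$ and $\hat\pi$. Then $|\pi^*|\le|\pi|+|\hat\pi|$ and

$$2\varepsilon_W^t(\tilde{\mathbf f}-x)\le4\|P_{\pi^*}\varepsilon_W\|^2+\tfrac12\|\tilde{\mathbf f}-\mathbf f_W\|^2+\tfrac12\|x-\mathbf f_W\|^2 .$$

Comparing the penalized criteria of $\tilde{\mathbf f}$ and $x$ now gives

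$$\|\tilde{\mathbf f}-\mathbf f_W\|^2\le3\|x-\mathbf f_W\|^2+16\gamma|\pi|+8\Xi.\tag{8}$$

Cut $W$ into at most $2C_0t+1$ intervals $I$ of length at most $h$, and let $v$ equal $S_I\bar d$ on each. Form $\pi$ by cutting also between $i$ and $i+1$ for every large $i$. Then $x=\mathbf f_W-v$ may be used in (8). The number of large differences is binomial with mean at most $C_0t$, so $\gamma|\pi|$ has $L^K$ norm at most $Ct^2$.

By (7), $v=\sum\bar d_ic_i$, with nonrandom vectors satisfying $\|c_i\|^2\le h^{2k-1}$. For $r\ge2$,

$$E\|\bar d_ic_i\|^r\le2^rE(h^{2k-1}w_i)^{r/2}\,E(\kappa+|\xi|)^r\le C^rr!/h.$$

Pinelis and Sakhanenko (1986) show that independent centered vectors $V_i$ in a Hilbert space, with $\sum E\|V_i\|^r\le r!\,\alpha\beta^{r-2}/2$ for all $r\ge2$, satisfy $P(\|\sum V_i\|\ge y)\le2\exp\{-y^2/(2\alpha+2\beta y)\}$. Here $\alpha=Ct$ and $\beta=C$, so $\|v\|$ has $L^{2K}$ norm at most $Ct$. Substitution in (8) completes the proof. □

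The next two lemmas show that distant observations have an exponentially small effect on the Bayes estimate, on the scale $h$ and uniformly in $G$.

LEMMA 3. *There is an integer $m$, with $2k<m\le Ch$, for which the following holds. On an interval $I$ of $m$ sites, let $x$ and $y$ be the first $k$ and last $k$ errors, and let $F(x,y,z)$ be the joint density of $(x,y,Z_I)$. There is a set $\Gamma$ with $P\{(x,y,Z_I)\in\Gamma\}\ge3/4$ such that*

$$\frac{F(x,y',z)\,F(x',y,z)}{F(x,y,z)\,F(x',y',z)}\ge c\qquad\text{whenever }(x,y,z),(x',y',z)\in\Gamma.$$

PROOF. Take $m=2ks+k$, with $s=\lceil\lambda h\rceil$ and $\lambda$ a large constant. For $u\in\mathbb R^k$ put

$$|u|_h^2=\sum_{r=0}^{k-1}h^{2r+1}(\Delta^ru_1)^2 .$$

*Locating $y$.* We first find a function $\hat y(Z_I)$ and a constant $C_1$ with

$$P\{|y-\hat y|_h\le C_1\}\ge0.95.\tag{9}$$

Let $m_0=\lfloor h/50\rfloor$. If $m_0\le k$, then $h$ is bounded and $\hat y=0$ will do. Otherwise let $I_0$ be the last $m_0$ sites of $I$, and let $P_0$ project onto the polynomials of degree at most $k$ on $I_0$. Let $\hat y$ be the last $k$ entries of $Y_{I_0}-P_0Y_{I_0}$.

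With probability at least $0.98$, no large difference lies in $I_0$. Then $y-\hat y$ consists of the last $k$ entries of $P_0(\varepsilon_{I_0}+v)-v$, where $v=S_{I_0}\bar d$. By (6) and (7),

$$E(\Delta^rv_j)^2\le Ch^{-2r-1},\qquad E\|P_0(\varepsilon_{I_0}+v)\|^2\le C.$$

A polynomial $p$ of degree at most $k$ on $I_0$ satisfies $|\Delta^rp_j|\le Cm_0^{-r-1/2}\|p\|$. To see this, rescale to $[0,1]$ and note that the normalized Gram matrices of the monomials are positive definite for $m_0>k$ and have a positive definite limit. Markov's inequality now gives (9).

*Moving $y$.* Index the differences in $I$ from right to left by $l=0,\dots,2ks-1$. Divide them into $2k$ stretches of length $s$ and select $k$ alternate stretches. Let $\Omega_0$ be the event that $\sum w_l\ge h^{1-2k}$ on each selected stretch and $\sum w_l\le Ch^{1-2k}$ over all of $I$. The variables $h^{2k-1}w_l$ lie in $[0,1]$ and have mean $1/h$. By the inequalities of Chebyshev and Markov, $P(\Omega_0)\ge0.95$ for suitable $\lambda$ and $C$.

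Let $p(l)=\sum_{\nu<k}\beta_\nu\binom l\nu$, and let $l_j$ minimize $p^2$ on the $j$th selected stretch. These $k$ points lie in $[0,Ch]$ and are at least $h$ apart. Lagrange interpolation gives $|\beta_\nu|=|\Delta^\nu p(0)|\le Ch^{-\nu}\max_j|p(l_j)|$. Hence, on $\Omega_0$,

$$\sum_lw_lp(l)^2\ge h^{1-2k}\sum_jp(l_j)^2\ge c\,h^{1-2k}\sum_\nu h^{2\nu}\beta_\nu^2.\tag{10}$$

By (7), the last $k$ entries of $S_Ia$ equal $u$ exactly when $\sum_l\binom l{k-1-r}a_l=\Delta^ru_1$ for $0\le r<k$. Let $a=a(u)$ be the solution that minimizes $\sum a_l^2/w_l$. It is linear in $u$. Since (10) is a lower bound for the Gram matrix of this problem, $\sum a_l^2/w_l\le C|u|_h^2$. Also, by (7),

$$\|S_Ia\|^2\le m^{2k-1}\Big(\sum w_l\Big)\Big(\sum a_l^2/w_l\Big).$$

Thus, on $\Omega_0$,

$$q(u):=\|S_Ia\|^2+\sum a_l^2/\tau_l^2\le C|u|_h^2 .$$

*Comparing densities.* Condition on all $(\tau_l,b_l)$. Adding $S_Ia$ to $\varepsilon_I$, with $Z_I$ fixed, multiplies the conditional density of $(\varepsilon_I,Z_I)$ by $\exp\{\ell(u)-q(u)/2\}$, where

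$$\ell(u)=\sum\xi_la_l/\tau_l-\varepsilon_I^tS_Ia .$$

Integrate over the interior errors and then over $\Omega_0$. For all $u$ this gives

$$\frac{F(x,y+u,z)}{F(x,y,z)}\ge E\big[1_{\Omega_0}e^{\ell(u)-q(u)/2}\,\big|\,x,y,Z_I=z\big].\tag{11}$$

Given the $(\tau_l,b_l)$, the linear form $\ell(u)$ is $N(0,q(u))$. So, for a constant $C_2$, the event $\Omega_1=\Omega_0\cap\{|\ell(u)|\le C_2|u|_h\text{ for all }u\}$ has probability at least $0.9$. Consequently $P(\Omega_1\mid x,y,Z_I)\ge1/2$ with probability at least $0.8$.

Let $\Gamma$ be the set where this inequality holds and $|y-\hat y(z)|_h\le C_1$. Its probability is at least $3/4$. Two points of $\Gamma$ with the same $z$ have $|y-y'|_h\le2C_1$. Applying (11) at each of them completes the proof. □

LEMMA 4. *Let $t\ge1$, let $W\subset W'$ be intervals and let $i\in W$. If every site of $W'\setminus W$ is at distance at least $Cht$ from $i$, then*

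$$E\{E(\varepsilon_i\mid Z_{W'})-E(\varepsilon_i\mid Z_W)\}^2\le Ce^{-t}.$$

PROOF. Reversing the order of the sites multiplies the differences by $(-1)^k$ and leaves $h$ unchanged. So it suffices to treat an extension of $W$ to the right.

Let $\varepsilon^*$ be the last $k$ errors in $W$, and put $\Phi=E(\varepsilon_i\mid Z_W,\varepsilon^*)-E(\varepsilon_i\mid Z_W)$. The new observations are functions of $\varepsilon^*$ and of variables independent of $(\varepsilon_W,Z_W)$. By Jensen's inequality, the quantity to be bounded is at most $E\Phi^2$. Let $\varepsilon'_W$ be a conditionally independent copy of $\varepsilon_W$ given $Z_W$, and mark with primes the quantities computed from it. Then

$$E\Phi^2=E\varepsilon_i\Phi=\tfrac12E\Psi,\qquad\Psi=(\varepsilon_i-\varepsilon_i')(\Phi-\Phi'),$$

and $E\Psi^2\le C$.

Place disjoint intervals $I_1<\dots<I_J$ in $W$, to the right of $i$, each of the length $m$ in Lemma 3. Let $x_j$ and $y_j$ be the first and last $k$ errors in $I_j$, and integrate out the other errors in these intervals. The remaining errors form runs $u_0,\dots,u_J$ of consecutive sites. Here $x_j$ is part of $u_{j-1}$, $y_j$ is part of $u_j$, $\varepsilon_i$ is in $u_0$ and $\varepsilon^*$ is in $u_J$. A difference that lies in no $I_j$ involves only one run. The conditional density of the runs given $Z_W$ therefore has the form

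$$\prod_{j=1}^JF(x_j,y_j,Z_{I_j})\prod_{j=0}^JH_j(u_j),$$

with positive functions $H_j$ depending on $Z_W$.

Let $\Lambda_j$ be the ratio in Lemma 3 for the interval $I_j$. Consider the map that exchanges $u_l$ and $u_l'$ for all $l\ge j$. It preserves Lebesgue measure and multiplies the joint density of the two copies by $\Lambda_j$. It replaces $\Lambda_j$ by $1/\Lambda_j$, fixes every other $\Lambda_l$, and changes the sign of $\Psi$. It follows that $E\{\Psi\chi\min(1,\Lambda_j)\}=0$ for each bounded function $\chi$ of the other ratios. Using this for $j=1,\dots,J$ in turn gives

$$E\Psi=E\Big\{\Psi\prod_{j=1}^J(1-\Lambda_j)_+\Big\}.\tag{12}$$

The events $\{(x_j,y_j,Z_{I_j})\in\Gamma\}$ are independent. By Hoeffding's inequality, at least $5J/8$ of them occur, except with probability $e^{-J/32}$. The same is true for the primed copy, because $(\varepsilon_W',Z_W)$ and $(\varepsilon_W,Z_W)$ have the same distribution. So, except with probability $2e^{-J/32}$, at least $J/4$ of the $\Lambda_j$ are at least $c$. By (12) and the Cauchy–Schwarz inequality, $E\Psi\le Ce^{-cJ}$. Since $m\le Ch$, a large enough constant in the hypothesis allows $cJ\ge t$. □

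The last lemma shows that priors with very different bandwidths are easily distinguished. The *affinity* of densities $p$ and $p'$ is $\int(pp')^{1/2}$.

LEMMA 5. *Let $G,G'$ have bandwidths $h,h'$. There is a constant $C_3$ such that, if $h'\ge C_3h$, the two distributions of $Z_I$ have affinity at most $0.8$ on intervals $I$ of some length at most $Ch$.*

PROOF. Let $s=\lceil\lambda h\rceil$ and $|I|=(k+2)s$. Let $\beta_i$ be the coefficients of $(1+x+\dots+x^{s-1})^{k+1}$, and put

$$a_i=s^{-1/2}(\beta_i-\beta_{i-s}),\qquad U=\sum a_iZ_i,$$

the differences in $I$ being numbered from zero. Then $\sum a_i=0$ and $a_i^2\le s^{2k-1}$. Since $\beta_i=s^{1/2}\sum_{j\ge0}a_{i-js}$, we have $s^{k+1}=\sum\beta_i\le(k+1)s^{1/2}\sum|a_i|$, and so $\sum a_i^2\ge cs^{2k}$. The errors contribute variance $\sum_j\binom{k+1}j^2\le4^{k+1}$ to $U$.

Under $G$, given the $(\tau_i,b_i)$, $U$ is normal with variance at least $V=\sum a_i^2w_i$. We have $EV\ge c(s/h)^{2k}$ and $\operatorname{var}V\le(s/h)^{2k-1}EV$. Hence $P_G(|U|\le2^{k+4})\le0.2$ for a large constant $\lambda$.

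Under $G'$, a large difference lies in $I$ with probability at most $|I|/h'$. If none does, $\sum a_id_i$ equals $\sum a_i\bar d_i$, a variable with second moment at most $C(s/h')^{2k}$. Hence $P_{G'}(|U|\le2^{k+4})\ge0.8$ for large $C_3$. The total variation distance is thus at least $0.6$, and the affinity is at most $(1-0.6^2)^{1/2}$. □

PROOF OF THEOREM 1. Suppose $h\le h'$, and let $\mu$ be the measure with density $\min(p_G,p_{G'})$. Its total mass is at most the product of the affinities on any family of disjoint intervals. If $h'\ge C_3h$ and $n\ge Cht$, this product is at most $e^{-t}$ by Lemma 5, and we are done.

In the remaining cases put $L=\min(n,\lceil C_4h't\rceil)$, with $C_4$ large. Then $k<L\le Cht$. Divide the sites into consecutive blocks $B_j$ of length $L$, the last possibly shorter. Let $W_j$ be the union of $B_j$ and its neighbors. Windows $W_j$ whose indices agree modulo 3 are disjoint.

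Let $\bar e_G$ equal $E_G(\varepsilon_{B_j}\mid Z_{W_j})$ on $B_j$. Lemma 4, with $2t$ in place of $t$, gives

$$P_G(\|e_G-\bar e_G\|>1)\le Cne^{-2t}\le Ce^{-t}.$$

The same holds for $G'$, and $\mu$ is bounded by both distributions. It is therefore enough to bound $\sum\zeta_j$, where

$$\zeta_j=\|E_G(\varepsilon_{W_j}\mid Z_{W_j})-E_{G'}(\varepsilon_{W_j}\mid Z_{W_j})\|^2 .$$

Apply the reduction of Section 2 to the window $W_j$. By Lemma 2, the hypothesis of Lemma 1 holds with $K=\lceil t\rceil+1$, $R=Ct$ and $\tilde\theta=P_2\tilde{\mathbf f}$. In that notation $\zeta_j=\|\delta_1-\delta_0\|^2$. By the inequalities of Jensen and Markov, each posterior mean is within $eR$ of $\tilde\theta$, except with probability $e^{-2K}$ under its own prior. Thus

$$\mu\{\max_j\zeta_j>30R^2\}\le2ne^{-2K}\le2e^{-t}.\tag{13}$$

Let $D_j$ be the value of $D$ for $W_j$. The affinity on that window is $E(1-M^2)^{1/2}\le1-D_j/2$. If $\sum D_j>6t$, one residue class modulo 3 has sum greater than $2t$, and the total mass of $\mu$ is at most $e^{-t}$. Otherwise Lemma 1 shows that $\zeta_j^*=\min(\zeta_j,30R^2)$ satisfies

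$$\sum E_G\zeta_j^*\le CK^2R^2(6t+ne^{-2K})\le Ct^5.$$

For a sum $S$ of independent variables in $[0,a]$, we have $Ee^{S/a}\le e^{2ES/a}$, and so $P(S>2ES+at)\le e^{-t}$. Applying this to the three residue classes gives $P_G(\sum\zeta_j^*>Ct^5)\le3e^{-t}$. With (13), this proves the theorem. □

**4. The minimax regret.** Let $T\ge n$, $\eta=T^{-5k-7}$ and $\Theta=[\eta,T]\times[-\kappa,\kappa]$. Let $\Pi$ be the Dirichlet process prior for $Q$ whose parameter is the uniform probability distribution on $\Theta$. Regarding $\Pi$ as a prior for $G$, put

$$p_\Pi=\int p_{G'}\,\Pi(dG'),\qquad e_\Pi=p_\Pi^{-1}\int e_{G'}\,p_{G'}\,\Pi(dG').$$

Then $\hat{\mathbf f}_\Pi=Y-e_\Pi(Z)$ is the posterior mean of $\mathbf f$ in the hierarchical model. Let $\mathcal G(T)$ consist of the distributions (2) with $0\le\tau\le T$.

LEMMA 6. *With $H=C(\log T)^3$, the following hold.*

(a) *There is a function $\bar p$ with $\int\bar p\le e^H$ such that $p_{G'}\le\bar p$ whenever the mixing distribution of $G'$ is carried by $\Theta$.*

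(b) *For $G\in\mathcal G(T)$, $P_G(p_\Pi<e^{-H}p_G/2)\le Cn^{k+1}\eta$.*

PROOF. For $\vartheta=(\tau,b)\in\Theta$, let $\phi_\vartheta$ be the $N(b\tau,\tau^2)$ density. Cover $\{\eta^2\le|z|\le T/\eta\}$ by $O(\log T)$ consecutive intervals of the form $\pm[s,2s)$, and call their union $\mathcal Z$. On the complex disc with center $\pm3s/2$ and radius $3s/4$, we have $\operatorname{Re}z^2\ge|z|^2/2$, and therefore $|\phi_\vartheta(z)|\le e^{\kappa^2}/\eta$. So the Taylor polynomial of degree $\lceil C\log T\rceil$ approximates $\phi_\vartheta$ within $\eta^2/T$ on the interval.

Let $\psi_\vartheta$ be the resulting piecewise polynomial, set to zero off $\mathcal Z$. It is continuous in $\vartheta$ and lies in a fixed linear space of dimension $N\le C(\log T)^2$. Moreover $|\phi_\vartheta-\psi_\vartheta|\le\omega$, where $\omega$ equals $1/\eta$ for $|z|<\eta^2$, equals $\eta^2/T$ on $\mathcal Z$, and equals $CT/z^2$ elsewhere. Note that $\int\omega\le C\eta$.

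For (a), the functions $\int\psi_\vartheta\,dQ$ have supremum norm at most $2/\eta$. They can be divided into at most $(CT/\eta^3)^N$ classes of diameter at most $\eta^2/T$. Choose one mixture density $g_l$ from each class. Every mixture density $g'$ in that class is at most $g_l+3\omega$. Since $p_{G'}(z)=E\prod_ig'(z_i-(A\varepsilon)_i)$, we may take

$$\bar p(z)=\sum_lE\prod_i(g_l+3\omega)(z_i-(A\varepsilon)_i).$$

Its integral is at most $(CT/\eta^3)^N(1+C\eta)^n\le e^H$.

For (b), let $\varrho(G,G')$ be the infimum of $E\min(1,|d_1-d_1'|)$ over couplings. The total variation distance between $N(\theta,I)$ and $N(\theta',I)$ is at most $\min(1,\|\theta-\theta'\|)$. Hence that between $p_G$ and $p_{G'}$ is at most $n^{k+1}\varrho(G,G')$.

Replacing $\tau$ by $\max(\tau,\eta)$ moves $G$ by at most $C\eta$ in $\varrho$. By Carathéodory's theorem, the resulting $Q$ can be replaced by a distribution $Q^*$ with $J\le N+1$ atoms $(\tau_j^*,b_j^*)$ and the same value of $\int\psi_\vartheta\,dQ$. This moves $G$ by at most a further $C\eta$.

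Under $\Pi$, the mixing distribution puts masses $V_j\prod_{i<j}(1-V_i)$ at points $(\tau_j,b_j)$. Here the $V_j$ are uniform on $[0,1]$, the points are uniform on $\Theta$, and all are independent [Sethuraman (1994)]. Write the masses of $Q^*$ in the same way, with fractions $V_j^*$ and $V_J^*=1$. The event

$$|V_j-V_j^*|\le\eta/J,\qquad|\tau_j-\tau_j^*|\le\eta,\qquad|b_j-b_j^*|\le\eta/T\qquad(j\le J)$$

has probability at least $e^{-H}$, and on it $\varrho(G,G')\le C\eta$. Let $p^*$ be the conditional average of $p_{G'}$ on this event. Then $p_\Pi\ge e^{-H}p^*$ and

$$P_G(p^*<p_G/2)\le2\int(p_G-p^*)_+\le Cn^{k+1}\eta.\qquad\square$$

THEOREM 2. *For $T\ge n>k$ and every $G\in\mathcal G(T)$,*

$$r(\hat{\mathbf f}_\Pi,G)\le B(G)+C(\log T)^{15}.$$

PROOF. Enlarge the constant in $H$ so that $e^{-H}\le\eta$, and take $t=4H$ in Theorem 1. Let $\beta(z)$ be the posterior probability of the set of $G'$ with $\|e_{G'}(z)-e_G(z)\|^2>Ct^5$. By Lemma 6 and Markov's inequality, the event

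$$\mathcal E=\{p_\Pi\ge e^{-H}p_G/2,\ \ \bar p\le e^{2H}p_G\}$$

has $P_G$-probability at least $1-Cn^{k+1}\eta$. On $\mathcal E$ we have $p_Gp_{G'}/p_\Pi\le2e^{3H}\min(p_G,p_{G'})$ for $\Pi$-almost every $G'$. Fubini's theorem and Theorem 1 give

$$E_G\beta\le Cn^{k+1}\eta+Ce^{3H-t}\le CT^{-4k-6}.$$

For any prior and $x=A^+z$, two uses of Jensen's inequality give

$$\exp\{\|e_{G'}(z)\|^2/2\}\le\big[E_{G'}\exp\{-\|x-\theta\|^2/2\}\big]^{-1}\le\exp\{E_{G'}\|x-\theta\|^2/2\}.$$

Thus $\|e_{G'}\|^2\le U:=2\|X\|^2+CT^{2k+3}$ for all $G'\in\mathcal G(T)$, and $E_GU^2\le CT^{4k+6}$. By convexity,

$$E_G\|e_\Pi-e_G\|^2\le Ct^5+4E_G(U\beta)\le Ct^5+4(E_GU^2\,E_G\beta)^{1/2}\le CH^5.$$

The result follows from (5). □

We now remove the bound on $\tau$. Put $\pi(z)=\exp\{-z^2/(2n^6)\}$ and $T=n^9$. Form $\tilde Z$ by independently keeping each $Z_i$ with probability $\pi(Z_i)$, and otherwise replacing it by a fresh $N(0,T^2)$ variable. Let $[e]$ be the projection of $e$ onto the ball of radius $2\sqrt n$ about zero, and define

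$$\hat{\mathbf f}=Y-E\{[e_\Pi(\tilde Z)]\mid Z\}.\tag{14}$$

The expectation is over the randomization only, so (14) does not depend on $G$.

THEOREM 3. *For $n>k$ and every $G\in\mathcal G$, the estimator* (14) *satisfies*

$$r(\hat{\mathbf f},G)\le B(G)+C(\log n)^{15}.$$

PROOF. We use two facts about the projection. First, replacing any $e$ by $[e]$ increases $E\|\varepsilon-e\|^2$ by at most $4E\|\varepsilon\|^21\{\|\varepsilon\|>2\sqrt n\}\le C$. Second, $E\|\varepsilon-[e]\|^4\le Cn^2$. So a change of $Cn^{-2}$ in total variation in the joint distribution of $\varepsilon$ and the data, with $\varepsilon$ remaining standard normal, changes $E\|\varepsilon-[e]\|^2$ by at most $C$.

Let $q=\int(1-\pi)\,dG$, and let $\tilde G=\pi G+qN(0,T^2)$, where $\pi G$ has density $\pi$ with respect to $G$. Multiplying the $N(b\tau,\tau^2)$ density by $\pi$ gives a multiple of the $N(\tilde b\tilde\tau,\tilde\tau^2)$ density, with $\tilde\tau^{-2}=\tau^{-2}+n^{-6}$ and $\tilde b=b\tilde\tau/\tau$. Hence $\tilde G\in\mathcal G(T)$.

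The function $\pi$ has Lipschitz constant at most $n^{-3}$. So, for fixed $a$, randomizing $d_i+a$ gives a distribution within $2|a|n^{-3}$ in total variation of $\tilde G$ shifted by $a$. Take $a=(A\varepsilon)_i$ and sum over $i$. The distribution of $(\varepsilon,\tilde Z)$ under $G$ is then within $Cn^{-2}$ of that of $(\varepsilon,Z)$ under $\tilde G$. Jensen's inequality and Theorem 2 give

$$r(\hat{\mathbf f},G)\le B(\tilde G)+C(\log n)^{15}.$$

It remains to show that $B(\tilde G)\le B(G)+C$. We may assume $q>0$. Given data $Z$ from $\tilde G$, form $Z^*$ by replacing each $Z_i$ with $|Z_i|>n^6$ by an independent draw from $(1-\pi)G/q$. Since $1-\pi(z)\le|z|n^{-3}$, every component with $\tau>0$ satisfies

$$\int|\{(1-\pi)\phi_\vartheta\}'|\le n^{-3}\{1+E|b+\xi||\xi|\}\le Cn^{-3}.$$

Components with $\tau=0$ contribute nothing to $(1-\pi)G$. So a shift by $a$ changes $(1-\pi)G$ by at most $C|a|n^{-3}$ in total variation. Also, $\pi G$ gives mass at most $e^{-n^6/8}$ to $\{|z|>n^6/2\}$, and $N(a,T^2)$ gives mass at most $n^{-3}$ to $\{|z|\le n^6\}$.

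It follows that, given $(A\varepsilon)_i=a$, the distribution of $Z_i^*$ is within $C(1+|a|)n^{-3}$ of $G$ shifted by $a$. Thus the distribution of $(\varepsilon,Z^*)$ under $\tilde G$ is within $Cn^{-2}$ of that of $(\varepsilon,Z)$ under $G$, and

$$B(\tilde G)\le E_{\tilde G}\|\varepsilon-[e_G(Z^*)]\|^2\le B(G)+C.\qquad\square$$

The last theorem shows that a power of $\log n$ is unavoidable, and that some restriction on $G$ is needed.

THEOREM 4. (a) *For every $\kappa\ge0$ and all large $n$, $\rho_n\ge c(\log n)^2$.*

(b) *If $\mathcal G$ is replaced by the class of all distributions on the line, the minimax regret equals $n-k$.*

PROOF. (a) Put $\ell=\log n$, $J=\lfloor\ell^2/50\rfloor$ and $s_j=2\pi j/\ell$. Let $a=(a_1,\dots,a_J)$ have independent entries, each uniform on the multiples of $n^{-1/4}$ in $[0,1/J]$. For large $n$, the entropy of $a$ is at least $c\ell^3$. Given $a$, take $b=0$ and let $\log\tau$ have density

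$$\ell^{-1}\Big(1+\sum_{j\le J}a_j\cos s_jx\Big),\qquad0\le x\le\ell .$$

For $\gamma>0$ put $X_\gamma=\gamma^{1/2}\theta+P_2\varepsilon$, and let $I(\gamma)$ be the mutual information between $a$ and $X_\gamma$.

Guo, Shamai and Verdú (2005) show that, when $E\|\theta\|^2<\infty$, the mutual information between $\theta$ and $X_\gamma$ has derivative $\frac12E\|\theta-E(\theta\mid X_\gamma)\|^2$. Apply this with and without conditioning on $a$, and subtract. Since $\mathcal G$ is closed under scaling, (4) gives

$$\rho_n\ge\gamma\big\{E\|\theta-E(\theta\mid X_\gamma)\|^2-E\|\theta-E(\theta\mid X_\gamma,a)\|^2\big\}=2\gamma I'(\gamma).\tag{15}$$

Also $I(n^{-2k-3})\le1/2$, because $E\|\theta\|^2\le n^{2k+3}$.

We claim that $a$ can be recovered from $X_{n^2}$ with probability tending to one. We have

$$E(|d_1|^{\mathrm is_j}\mid a)=\tfrac12a_j\,E|\xi|^{\mathrm is_j},\qquad\big|E|\xi|^{\mathrm is_j}\big|=\{\cosh(\pi s_j/2)\}^{-1/2}\ge n^{-0.1}.$$

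By Chebyshev's inequality, the $J$ sample averages of the $|d_i|^{\mathrm is_j}$ are all within $n^{-0.4}$ of their conditional expectations, with probability tending to one. They then determine each $a_j$ within $2n^{-0.3}$, and hence exactly. From $X_{n^2}$ one obtains $d+A\varepsilon/n$. Since $\tau\ge1$, its distribution given $a$ is within $E\|A\varepsilon\|/n\le2^kn^{-1/2}$ of that of $d$ in total variation. This proves the claim.

Fano's inequality now gives $I(n^2)\ge c\ell^3$. Integrating (15) from $n^{-2k-3}$ to $n^2$ yields $c\ell^3-1/2\le(2k+5)\ell\rho_n/2$, which proves (a).

(b) The estimator $Y$ has risk $n$, and $B(G)\ge k$. This gives the upper bound. For the lower bound, let $G$ be the empirical distribution of $M$ independent $N(0,s^2)$ variables.

Fix $M$ and let $s\to\infty$. The least distance $\delta$ between possible values of $\theta$, given $G$, tends to infinity in probability. The possible value nearest to $X$ has error at most $2\|\varepsilon\|1\{\|\varepsilon\|\ge\delta/2\}$. Hence $EB(G)\to k$.

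With probability at least $1-n^2/M$, the $d_i$ select different atoms. Given this event, and with $G$ integrated out, they are independent $N(0,s^2)$. Revealing whether the event occurred can only reduce the Bayes risk. So the right side of (4) has lower limit at least $k+(1-n^2/M)(n-k)$. Let $M\to\infty$. □

**5. Comments.** Heckman and Woodroofe (1991) minimize maximum risk over a moment class, whereas we bound regret. Neither class of priors contains the other. Theirs allows dependent differences, and ours needs neither moments nor a bound on scale.

No linear estimator can attain the upper bound in (3) for large $n$, even if it is allowed to depend on $G$. Take $G=(1-q)\delta_0+qN(0,\tau^2)$, with $q>0$ and $\tau\to\infty$. The best linear risk depends only on the variance of $G$, and it tends to $n$. But the nonzero differences can then be identified, and least squares on them has limiting risk $k+(n-k)q$.

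Wahba (1978) identified smoothing splines as Bayes estimates under a normal prior. Nonnormal priors for differences were used by Kitagawa (1987), and scale mixtures by Faulkner and Minin (2018). Yao (1984) studied parametric empirical Bayes estimation of a step function. For the discrete version of Wahba's prior, $B(G)$ is of order $n^{1/(2k)}$. A regret bound must therefore be much smaller than $n$ before it says anything about smoothing.

Regret over a nonparametric class of priors goes back to Robbins (1956). For independent normal means, formally the case $k=0$, Jiang and Zhang (2009) obtained total regret of order $(\log n)^5$ for light-tailed priors. Polyanskiy and Wu (2021) gave lower bounds, including one of order $(\log n)^2$ for sub-Gaussian priors. Saha and Guntuboyina (2020) treated vectors of fixed dimension, and Chen and Wu (2026) sharpened the relation between regret and Hellinger distance. Zhang (2005) applied empirical Bayes methods to wavelet regression. In all of these problems the benchmark treats the observations, or the coefficients, one at a time.

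For benchmarks that use all of the data, Sivaramakrishnan and Weissman (2008) attain the optimal limiting loss per observation for bounded stationary signals. Mukherjee, Sen and Sen (2023) and Fan, Guan, Shen and Wu (2023) give consistency results for an unknown prior in high-dimensional linear models. These results do not give a polylogarithmic total regret for the present model.

Several ideas in the proofs have earlier sources. Interpolation between successive derivatives, used in Lemma 1, is the device of Jiang and Zhang (2009). Here it is applied to a posterior probability, and the bound $\nabla^2V\le I$ makes it free of the dimension. The use of two copies and a local minorization in Lemmas 3 and 4 is related to the filter stability arguments of Kleptsyna and Veretennikov (2008) and Douc, Fort, Moulines and Priouret (2009). The exchange leading to (12) is a form of the cluster swapping of Sheffield (2005). What is added here is a rate of forgetting that is uniform over $\mathcal G$ on the scale $h$. Lemma 6 follows the approach of Ghosal and van der Vaart (2001) to normal mixtures.

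The exact power of $\log n$ in (3) remains open, and 15 is unlikely to be best. The proofs use equal spacing and normal errors of known variance. We have not studied the cost of computing (14).
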